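\documentclass[conference,onecolumn]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\textrm{sum}}}
\newcommand{\RHK}{R_{\textrm{HK}}}

\begin{document}
\title{Rate Splitting and New Sum Capacity Regimes for the $K$-user Cascade Gaussian Z-Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $K$-user cascade Gaussian Z-interference channel, transmitter $i$ interferes with receiver $i+1$ only. Liu and Erkip gave a closed-form sum rate, achieved without rate splitting, and stated that it is the maximum over Han-Kobayashi schemes with Gaussian inputs and no time sharing. It is shown that splitting can beat this rate by an unbounded amount, and the exact sum rate of every power splitting is derived. The closed form is then proved to be the sum capacity, for any $K$, when each link meets one of four explicit conditions. One condition is new: after a receiver that treats interference of power $Q$ as noise, the next link acts as a strong link once its squared gain reaches $e^{Q/(1+Q)}/(1+Q)$, which is less than one. For $K=3$ with unit first cross gain and enough power at user 3, this threshold is exact, and the sum capacity below it is also determined. For all channel parameters, the best splitting is within $(K-2)\frac{\log_2e}{2e}$ bits of the sum capacity, and this constant is optimal.
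\end{abstract}

\section{Introduction}
Exact capacity results for Gaussian interference channels mostly concern two extremes. Strong interference can be decoded without loss \cite{Sato,HK}, and sufficiently weak interference is best treated as noise \cite{AV,MK,SKC}. For two users, the Han-Kobayashi (HK) scheme \cite{HK} with Gaussian inputs and no time sharing, called the simple HK scheme, is always within one bit of capacity \cite{ETW}. It achieves the sum capacity when the interference is one-sided \cite{Sason}.

Liu and Erkip \cite{LE} chained one-sided channels into the $K$-user cascade Gaussian Z-interference channel (CGZIC). Their main theorem gives an achievable sum rate, denoted here by $L_K$, in which every signal is entirely common or entirely private. It also states that no simple HK scheme does better. For $K=3$ they proved that $L_3$ is the sum capacity in a noisy regime, a strong regime and one mixed regime, and that it is within 0.5 bits in a second mixed regime.

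This paper corrects that theorem and strengthens it to a capacity theorem in new regimes. We first find the exact sum rate of every simple HK scheme (Theorem \ref{thm:hk}). For $K=3$ we identify all channels on which splitting beats $L_3$, and show that the gain is unbounded. Our main result, Theorem \ref{thm:main}, gives link-by-link conditions under which no code of any kind beats $L_K$. They admit a new type of link, which we call quasi-strong. Its gain may be arbitrarily small, yet its interference is optimally decoded jointly with the desired signal. Theorem \ref{thm:below} examines the threshold for such links when $K=3$ and user 3 has enough power. The threshold is exact when the first cross gain is one, and we then obtain the sum capacity below it as well. For a smaller first cross gain it is asymptotically exact as the interference power grows. Finally, Theorem \ref{thm:gap} determines, for each $K$, the worst-case sum rate loss of the best simple HK scheme.

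In related work, Chaluvadi, Madhuri and Bhashyam \cite{CMB} gave optimality conditions for schemes without splitting and applied them to the $K$-user cascade. In their conditions, decoded interference is either cancelled before the desired signal is decoded or has cross gain above one. A quasi-strong link needs neither property. Zhou and Yu \cite{ZY} found the capacity region of the complex cyclic channel to within two bits per user under weak interference. Tan and Jafar \cite{TJ} recently enlarged the two-user noisy regime by comparing entropies along a path of observations. Our converse also follows a path, but its inequality is tight for time division instead of simultaneous Gaussian transmission. Its key step uses the duplicate-variable method from correlation inequalities \cite{Ginibre}.

Section II fixes the model and Section III treats simple HK schemes. The capacity results are in Section IV. Section V gives examples and lists what remains open.

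\emph{Notation}: Logarithms are natural, and rates are in nats unless bits are specified. We write
\begin{equation*}
\C(x)=\tfrac12\log(1+x),\qquad \Phi(x)=\log(1+x)-\frac{x}{1+x},\qquad \theta(x)=e^{-\Phi(x)}=\frac{e^{x/(1+x)}}{1+x}.
\end{equation*}
Since $\Phi'(x)=x/(1+x)^2$, the function $\Phi$ is an increasing bijection of $[0,\infty)$, and $\frac1{1+x}<\theta(x)<1$ for $x>0$. Differential entropy is $h(\cdot)$, and $[x]^+=\max\{x,0\}$. An unindexed $Z$ is a standard Gaussian vector independent of the other variables.

\section{Channel Model}
For $K\ge2$, the CGZIC in standard form is
\begin{equation*}
Y_1=X_1+Z_1,\qquad Y_i=X_i+a_{i-1}X_{i-1}+Z_i,\quad i=2,\dots,K.
\end{equation*}
The noises are real and i.i.d. $\mathcal N(0,1)$, and user $i$ has average power constraint $P_i>0$. We take $a_i>0$, because signs can be absorbed and a zero gain cuts the cascade in two. The interference power caused by user $i$ is $Q_i=a_i^2P_i$. By \emph{link $i$} we mean the cross link with gain $a_i$.

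Each user has an independent uniform message for its own receiver. The sum capacity $\Cs$ is the supremum of $\sum_iR_i$ over rate tuples achievable with vanishing average error probability.

\section{Sum Rate of Simple HK Schemes}
\begin{definition}
In a \emph{simple HK scheme}, user $i$ sends the sum of two independent Gaussian codewords. The private one has power $p_i\in[0,P_i]$ and rate $u_i$. The common one has power $P_i-p_i$ and rate $c_i$. Receiver $i$ jointly decodes these two and the common codeword of user $i-1$. The largest sum rate of such schemes is denoted by $\RHK$.
\end{definition}

Put $N_i=1+a_{i-1}^2p_{i-1}$, $q_i=a_{i-1}^2(P_{i-1}-p_{i-1})$ and $\C_i(x)=\C(x/N_i)$, with $N_1=1$ and $q_1=c_0=0$. Then $(c_{i-1},u_i,c_i)$ must lie in the capacity region of the multiple access channel with powers $(q_i,p_i,P_i-p_i)$ and noise variance $N_i$. For $i\ge2$,
\begin{equation}\label{eq:shift}
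\C_i(x+q_i)=\C(x+Q_{i-1})-\C(a_{i-1}^2p_{i-1}).
\end{equation}

\begin{theorem}\label{thm:hk}
Fix $p_1,\dots,p_K$. Let $T_0=U_0=0$ and
\begin{equation}\label{eq:rec}
W_i(x)=\min\{T_{i-1}+\C_i(x),\ U_{i-1}+\C_i(x+q_i)\},\qquad T_i=W_i(P_i),\qquad U_i=W_i(p_i).
\end{equation}
The largest sum rate with this power splitting is $T_K$, so $\RHK=\max_{p_1,\dots,p_K}T_K$. It is optimal to take $p_1=P_1$ if $a_1\le1$ and $p_1=0$ otherwise, which gives
\begin{equation}\label{eq:W2}
W_2(x)=\begin{cases}\C(P_1)-\C(Q_1)+\C(x+Q_1),&a_1\le1,\\ \min\{\C(P_1)+\C(x),\ \C(x+Q_1)\},&a_1>1.\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $B_i=\sum_{j\le i}(u_j+c_j)$ and $w_i(x)=\min\{\C_i(x),\C_i(x+q_i)-c_{i-1}\}$. The seven constraints at receiver $i$ read
\begin{equation}\label{eq:mac}
c_{i-1}\le\C_i(q_i),\qquad u_i\le w_i(p_i),\qquad c_i\le w_i(P_i-p_i),\qquad u_i+c_i\le w_i(P_i).
\end{equation}
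If $B_{i-1}\le T_{i-1}$ and $B_{i-1}-c_{i-1}\le U_{i-1}$, then $B_{i-1}+w_i\le W_i$, so $B_i\le T_i$ and $B_i-c_i\le U_i$. By induction $B_K\le T_K$.

To attain this bound, choose successively
\begin{equation}\label{eq:greedy}
u_i=w_i(p_i),\qquad c_i=\min\{w_i(P_i)-w_i(p_i),\ \C_{i+1}(q_{i+1})\},
\end{equation}
omitting the second entry when $i=K$. Since $c_{i-1}\le\C_i(q_i)$, the increasing concave function $w_i$ vanishes at zero. It is therefore subadditive, and (\ref{eq:mac}) holds. We claim that $B_{i-1}+w_i=W_i$, which is clear for $i=1$. If it holds for some $i<K$, then $B_i-c_i=U_i$ and $B_i=\min\{T_i,U_i+\C_{i+1}(q_{i+1})\}$. Hence
\begin{equation*}
B_i+w_{i+1}(x)=\min\{T_i+\C_{i+1}(x),\ U_i+\C_{i+1}(q_{i+1})+\C_{i+1}(x),\ U_i+\C_{i+1}(x+q_{i+1})\}.
\end{equation*}
The middle entry is at least the last one, which proves the claim. Thus $B_K=T_K$.

Finally, $T_K$ depends on $p_1$ only through the function
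\begin{equation*}
W_2(x)=\min\{\C(P_1)+\C(x/N_2),\ \C(p_1)-\C(a_1^2p_1)+\C(x+Q_1)\},
\end{equation*}
and it is nondecreasing in $W_2$. If $a_1\le1$, the second entry is largest at $p_1=P_1$, where the two entries agree. If $a_1>1$, both are largest at $p_1=0$.
\end{IEEEproof}

The sum rate in \cite[Theorem 1]{LE} can be written as $L_K$, where $L_i=r_1+\dots+r_i$ and
\begin{equation}\label{eq:LE}
r_1=\C(P_1),\qquad d_i=\min\{r_i,\C(Q_i)\},\qquad r_{i+1}=\min\{\C(P_{i+1}),\ \C(P_{i+1}+Q_i)-d_i\}.
\end{equation}
As in \cite{LE}, define the effective gain $h_i\in(0,1]$ by $r_i=\C(h_i^2P_i)$. From (\ref{eq:LE}) we have $h_{i+1}^2\ge1/(1+Q_i)$, with equality when $a_i\le h_i$. Also, $h_{i+1}=1$ exactly when $a_i^2\ge h_i^2(1+P_{i+1})$. Taking $p_i=P_i$ if $a_i\le h_i$ and $p_i=0$ otherwise, the rule (\ref{eq:greedy}) gives user $i$ the rate $r_i$. Hence
\begin{equation*}
L_K\le\RHK\le\Cs .
\end{equation*}
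The first inequality is stated in \cite{LE} to be an equality. This is not always so.

\begin{corollary}\label{cor:split}
For $K=3$, we have $\RHK>L_3$ if and only if
\begin{equation}\label{eq:window}
1<a_1^2<1+P_2\qquad\text{and}\qquad \frac1{1+Q_1}<a_2^2<\min\{1,\ h_2^2(1+P_3)\}.
\end{equation}
The difference $\RHK-L_3$ is unbounded over these channels.
\end{corollary}

\begin{IEEEproof}
Let $\psi(p)=W_2(p)-\C(a_2^2p)$, with $W_2$ as in (\ref{eq:W2}). Since $W_2(0)=L_1$ and $W_2(P_2)=L_2$,
\begin{align}
T_3&=\min\big\{L_2+\C\big(\tfrac{P_3}{1+a_2^2p_2}\big),\ \psi(p_2)+\C(P_3+Q_2)\big\},\label{eq:T3}\\
L_3&=\min\big\{L_2+\C(P_3),\ \max\{\psi(0),\psi(P_2)\}+\C(P_3+Q_2)\big\}.\label{eq:L3}
\end{align}
So $\RHK=L_3$ if $h_3=1$ or if $\psi$ is monotone on $[0,P_2]$. The latter holds when $a_1\le1$. When $a_1>1$,
\begin{equation*}
\psi(p)=\begin{cases}\C(P_1)+\C(p)-\C(a_2^2p),&p\le a_1^2-1,\\ \C(p+Q_1)-\C(a_2^2p),&p\ge a_1^2-1.\end{cases}
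\end{equation*}
This is monotone on $[0,P_2]$ unless $a_1^2-1<P_2$ and $1/(1+Q_1)<a_2^2<1$. Thus (\ref{eq:window}) is necessary.

Under (\ref{eq:window}), $\psi$ strictly increases and then strictly decreases, and $L_3<L_2+\C(P_3)$. If $\psi(0)\ge\psi(P_2)$, a small $p_2>0$ makes both entries of (\ref{eq:T3}) exceed $L_3$. Otherwise both entries equal $L_3$ at $p_2=P_2$, and both grow when $p_2$ is slightly reduced.

For the last claim take $P_1=P_2=P_3=M^3$, $a_1^2=M$, $a_2^2=1/M$ and $p_2=M-1$. Up to bounded terms as $M\to\infty$, we have $L_2=\psi(p_2)=2\log M$, $\psi(0)=\frac32\log M$ and $\psi(P_2)=\log M$. Hence $T_3=\frac72\log M+O(1)$, while $L_3=3\log M+O(1)$.
\end{IEEEproof}

The argument in \cite{LE} replaces the constraint $R_2\le r_2$ by a reduced direct gain $h_2$. This also caps the private rate at $\C(h_2^2p_2)$, a restriction that the original channel need not impose. The achievability of $L_K$ is unaffected.

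\section{Capacity Results}
Fix a code of length $n$, and let $X_i$, $Y_i$, $Z_i$ now denote vectors in $\mathbb R^n$. The inputs are independent and finitely supported, with $\E\|X_i\|^2\le nP_i$. We may center them without changing any mutual information. Define
\begin{gather*}
I_i(s)=\tfrac1nI(X_i;\sqrt sX_i+Z),\qquad D_i=I_i(a_i^2),\qquad H_i=\tfrac1nI(X_{i-1},X_i;Y_i),\\
J_i=\tfrac1nI(X_i;Y_i),\qquad S_i=J_1+\dots+J_i,\qquad S_0=L_0=0.
\end{gather*}
By Fano's inequality, any bound on $S_K$ valid for all codes also bounds $\Cs$. We have $J_1=I_1(1)$ and, for $i\ge2$,
\begin{equation}\label{eq:basic}
J_i=H_i-D_{i-1},\qquad J_i\le I_i(1),\qquad H_i\le\C(P_i+Q_{i-1}).
\end{equation}
Let $m_i(s)=\frac1n\E\|X_i-\E[X_i|\sqrt sX_i+Z]\|^2$. Then $I_i'=m_i/2$ \cite{GSV}, and linear estimation gives $m_i(s)\le P_i/(1+sP_i)$. Therefore
\begin{equation*}
\Delta_i(s)=\C(sP_i)-I_i(s)
\end{equation*}
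is nondecreasing, with $\Delta_i(0)=0$. Since $I_1$ is also nondecreasing, it follows that
\begin{equation}\label{eq:first}
S_1-D_1\le[\C(P_1)-\C(Q_1)]^+.
\end{equation}

\subsection{Sum Capacity in the Quasi-Strong Interference Regime}
\begin{definition}\label{def:links}
Let $s_1=1$. For $i<K$, let $s_{i+1}=1$ if $h_{i+1}=1$. If $h_{i+1}<1$, let
\begin{equation*}
s_{i+1}=\frac{1-a_i^2/s_i}{(1+Q_i)^2}\quad\text{when }a_i^2<s_i,\qquad s_{i+1}=0\quad\text{otherwise}.
\end{equation*}
Link $i$ is called
\begin{itemize}
\item \emph{noisy} if $a_i^2\le s_i$;
\item \emph{strong} if $a_i\ge1$;
\item \emph{removable} if $h_{i+1}=1$;
\item \emph{quasi-strong} if $i\ge2$, $a_{i-1}\le h_{i-1}$ and $a_i^2\ge\theta(Q_{i-1})$.
\end{itemize}
\end{definition}

The first three types underlie the exact results of \cite{LE,CMB}. The fourth is new.

\begin{theorem}\label{thm:main}
If every link of a $K$-user CGZIC is noisy, strong, removable or quasi-strong, then
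\begin{equation*}
\Cs=L_K=\sum_{i=1}^K\C(h_i^2P_i).
\end{equation*}
In particular, if $K=3$, $a_1\le1$ and $a_2^2\ge\theta(Q_1)$, then
\begin{equation}\label{eq:three}
\Cs=\C(P_1)+\min\big\{\C\big(\tfrac{P_2}{1+Q_1}\big)+\C(P_3),\ \C(P_3+Q_2)\big\}.
\end{equation}
\end{theorem}

Two lemmas are needed for the converse. The first rests on the fact that two independent signals become negatively correlated, in trace, once their noisy sum is observed.

\begin{lemma}\label{lem:swap}
Let $V,X$ be independent, centered, finitely supported vectors in $\mathbb R^n$, and let $Y=V+X+Z$. Put $\mu_V=\E\langle V,\E[Z|Y]\rangle$ and $\mu_X=\E\langle X,\E[Z|Y]\rangle$. For all real $\kappa,\eta$,
\begin{equation*}
(1+\kappa)^2\mu_V+(1+\eta)^2\mu_X\le n+\kappa^2\E\|V\|^2+\eta^2\E\|X\|^2.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Write $\tilde V=V-\E[V|Y]$, and define $\tilde X$, $\tilde Z$ likewise. We first show that $A=-\E\langle\tilde V,\tilde X\rangle$ is nonnegative. Let $\phi$ and $\pi$ be the densities of $Z$ and $Y$. Let $(V',X')$ be an independent copy of $(V,X)$, and put $\xi=\langle V-V',X-X'\rangle$. By Bayes' rule,
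\begin{equation}\label{eq:replica}
2\pi(y)^2\,\E[\langle\tilde V,\tilde X\rangle|Y=y]=\E[\xi\,\phi(y-V-X)\,\phi(y-V'-X')].
\end{equation}
By the parallelogram law, the product of the two Gaussian densities equals $\omega e^{-\xi/2}$, where
\begin{equation*}
\omega=\phi(0)^2\exp\Big(-\big\|y-\tfrac12(V+V'+X+X')\big\|^2-\tfrac14\|V-V'\|^2-\tfrac14\|X-X'\|^2\Big).
\end{equation*}
Exchange $V$ and $V'$, leaving $X$ and $X'$ in place. By independence this preserves the joint law. It also preserves $\omega$ and reverses the sign of $\xi$. So (\ref{eq:replica}) equals $-\E[\omega\,\xi\sinh(\xi/2)]\le0$, and $A\ge0$.

Since $\E\langle V,Z\rangle=0$ and $\tilde V+\tilde X+\tilde Z=0$, we have $\mu_V=-\E\langle\tilde V,\tilde Z\rangle=\E\|\tilde V\|^2-A$. Similarly $\mu_X=\E\|\tilde X\|^2-A$. Therefore
\begin{align*}
(1+\kappa)^2\mu_V+(1+\eta)^2\mu_X+(\kappa-\eta)^2A&=\E\|(1+\kappa)\tilde V+(1+\eta)\tilde X\|^2\\
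&=\E\|\kappa\tilde V+\eta\tilde X-\tilde Z\|^2\le\E\|\kappa V+\eta X-Z\|^2 .
\end{align*}
The last expression is $n+\kappa^2\E\|V\|^2+\eta^2\E\|X\|^2$.
\end{IEEEproof}

For $Q,P>0$, $0<b<\theta(Q)$ and $0<t<1$, define
\begin{equation}\label{eq:f}
f(t)=t\,\C\big(\tfrac Qt\big)+(1-t)\Big[\C\big(\tfrac P{1-t}\big)-\C\big(\tfrac{bP}{1-t}\big)\Big].
\end{equation}
Then $2f'(t)$ is the left side minus the right side of the equation
\begin{equation}\label{eq:root}
\Phi\big(\tfrac Qt\big)=\Phi\big(\tfrac P{1-t}\big)-\Phi\big(\tfrac{bP}{1-t}\big).
\end{equation}
The left side strictly decreases from $\infty$ to $\Phi(Q)$. The right side increases, because $x\Phi'(x)$ does, and it tends to $\log(1/b)>\Phi(Q)$. Hence (\ref{eq:root}) has a unique root $t^*\in(0,1)$, which maximizes $f$. We write $F(Q,P,b)=f(t^*)$.

\begin{lemma}\label{lem:ent}
Let $V,X$ be independent, finitely supported vectors in $\mathbb R^n$ with $\E\|V\|^2\le nQ$ and $\E\|X\|^2\le nP$. Then
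\begin{equation*}
\tfrac1n\big[h(V+X+Z)-h(\sqrt bX+Z)\big]\le\begin{cases}F(Q,P,b),&0<b<\theta(Q),\\ \C(Q),&b\ge\theta(Q).\end{cases}
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may center $V$ and $X$. The density $\pi$ of $Y=\alpha V+\beta X+Z$ is a finite Gaussian mixture, so $h(Y)$ is smooth in $(\alpha,\beta)$ and we may integrate by parts. From $\partial_\alpha\pi=-\mathrm{div}(\pi\,\E[V|Y=y])$ and $\nabla\log\pi=-\E[Z|Y=y]$ we obtain the standard gradient formulas (cf. \cite{PV})
\begin{equation}\label{eq:grad}
\partial_\alpha h(Y)=\E\langle V,\E[Z|Y]\rangle,\qquad \partial_\beta h(Y)=\E\langle X,\E[Z|Y]\rangle.
\end{equation}

Let $b<\theta(Q)$, and put $t=t^*$, $v=Q/t$ and $x=P/(1-t)$. For $0\le\tau\le\Phi(v)$ define $v_\tau$ and $x_\tau$ by
\begin{equation*}
\Phi(v_\tau)=\tau,\qquad \Phi(x_\tau)=\tau+\Phi(bx).
\end{equation*}
By (\ref{eq:root}), the pair $(v_\tau,x_\tau)$ moves from $(0,bx)$ to $(v,x)$. For $\tau>0$ put $\kappa=1/v_\tau$ and $\eta=1/x_\tau$. The formula for $\Phi'$ gives
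\begin{equation*}
\frac{d\log v_\tau}{d\tau}=(1+\kappa)^2,\quad \frac{d\log x_\tau}{d\tau}=(1+\eta)^2,\quad \frac{d\,\C(v_\tau)}{d\tau}=\frac{1+\kappa}2,\quad \frac{d\,\C(x_\tau)}{d\tau}=\frac{1+\eta}2 .
\end{equation*}
The vectors $V_\tau=\sqrt{v_\tau/v}\,V$ and $X_\tau=\sqrt{x_\tau/x}\,X$ have second moments at most $ntv_\tau$ and $n(1-t)x_\tau$. By (\ref{eq:grad}) and Lemma \ref{lem:swap},
\begin{align*}
\frac1n\frac d{d\tau}h(V_\tau+X_\tau+Z)&=\frac1{2n}\big[(1+\kappa)^2\mu_{V_\tau}+(1+\eta)^2\mu_{X_\tau}\big]\\
&\le\tfrac12\big[1+t\kappa+(1-t)\eta\big]=\frac d{d\tau}\big[t\,\C(v_\tau)+(1-t)\C(x_\tau)\big].
\end{align*}
Integrating over $\tau$ proves the first case.

For the second case, $\C(x)-\C(bx)\le\frac12\log\frac1b$ gives, still for $b<\theta(Q)$,
\begin{equation}\label{eq:Fbound}
F(Q,P,b)\le t\,\C(Q/t)+\tfrac{1-t}2\log\tfrac1b .
\end{equation}
The concave function $t\,\C(Q/t)$ lies below its tangent at $t=1$, which is $\C(Q)-\frac{1-t}2\Phi(Q)$. Hence $F(Q,P,b)\le\C(Q)+\frac12\log(\theta(Q)/b)$. Now let $b\uparrow\theta(Q)$, and note that $h(\sqrt bX+Z)$ is nondecreasing in $b$.
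\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Achievability was shown in Section III. For the converse we prove two statements by induction:
\begin{align*}
(\mathrm A_i)&\qquad S_i\le L_i-\Delta_i(s_i),\\
(\mathrm B_i)&\qquad S_i-D_i\le L_i-d_i\quad\text{if }h_{i+1}<1.
\end{align*}
The statement $(\mathrm A_1)$ holds with equality, and $(\mathrm A_K)$ implies the theorem. Let $i<K$, and assume $(\mathrm A_j)$ for $j\le i$ and $(\mathrm B_j)$ for $j<i$.

If link $i$ is removable, then $(\mathrm B_i)$ is vacuous and $S_{i+1}\le L_i+I_{i+1}(1)=L_{i+1}-\Delta_{i+1}(1)$, which is $(\mathrm A_{i+1})$. Suppose from now on that $h_{i+1}<1$. We first prove $(\mathrm B_i)$, using $L_i-d_i=\max\{L_{i-1},L_i-\C(Q_i)\}$.

Case 1. If link $i$ is noisy, then $(\mathrm A_i)$ gives
\begin{equation*}
S_i-D_i\le L_i-\C(Q_i)+\Delta_i(a_i^2)-\Delta_i(s_i)\le L_i-\C(Q_i).
\end{equation*}

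Case 2. If link $i$ is strong, then $J_i\le I_i(1)\le D_i$, so $S_i-D_i\le S_{i-1}\le L_{i-1}$.

Case 3. If link $i$ is quasi-strong, then $a_{i-1}\le h_{i-1}$ gives $d_{i-1}=\C(Q_{i-1})$ and $h_i<1$. Lemma \ref{lem:ent}, with $V=a_{i-1}X_{i-1}$, $X=X_i$ and $b=a_i^2$, gives $H_i-D_i\le\C(Q_{i-1})$. By (\ref{eq:basic}) and $(\mathrm B_{i-1})$,
\begin{equation*}
S_i-D_i=(S_{i-1}-D_{i-1})+(H_i-D_i)\le L_{i-1}.
\end{equation*}

It remains to prove $(\mathrm A_{i+1})$. If $a_i^2\ge s_i$, then $s_{i+1}=0$, and $(\mathrm B_i)$ gives
\begin{equation*}
S_{i+1}=S_i-D_i+H_{i+1}\le L_i-d_i+\C(P_{i+1}+Q_i)=L_{i+1}.
\end{equation*}
If $a_i^2<s_i$, we use the genie of \cite{AV,MK,SKC}. Put $\rho=\sqrt{1-a_i^2/s_i}$ and $\nu=(1+Q_i)/\rho$, so that $\nu^{-2}=s_{i+1}$. Write $Z_{i+1}=\rho Z'+\sqrt{1-\rho^2}Z''$ with independent standard Gaussian $Z',Z''$, and let $G=X_{i+1}+\nu Z'$. Then
\begin{equation}\label{eq:genie}
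nJ_{i+1}\le I(X_{i+1};Y_{i+1},G)=I(X_{i+1};G)+h(Y_{i+1}|G)-h\big(a_iX_i+\sqrt{1-\rho^2}Z''\big).
\end{equation}
Compare each term with its value for i.i.d. Gaussian inputs at full power. The first term is smaller by $n\Delta_{i+1}(s_{i+1})$, and the subtracted entropy is smaller by $n\Delta_i(s_i)$. The middle term is no larger. Indeed, it is at most $h(Y_{i+1}-\gamma G)$, where $\gamma$ is the regression coefficient in the Gaussian case, and the maximum entropy bound applies.

For the Gaussian inputs, $G-Y_{i+1}$ is independent of $(X_{i+1},Y_{i+1})$ because $\nu\rho=1+Q_i$. The right side of (\ref{eq:genie}) then equals $n\,\C(P_{i+1}/(1+Q_i))\le nr_{i+1}$. For the given code we conclude that
\begin{equation*}
J_{i+1}\le r_{i+1}-\Delta_{i+1}(s_{i+1})+\Delta_i(s_i).
\end{equation*}
Adding $(\mathrm A_i)$ gives $(\mathrm A_{i+1})$.

Under the hypotheses of (\ref{eq:three}), link 1 is noisy and link 2 is quasi-strong. Also $a_2^2>1/(1+Q_1)=h_2^2$, so $d_2=r_2$ and $L_3$ has the stated form.
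\end{IEEEproof}

\subsection{Sum Capacity Below the Quasi-Strong Threshold}
We next show that $\theta$ is a true threshold of the channel. The schemes used below vary the powers over time, in the spirit of Costa's noiseberg scheme for two users \cite{Costa}.

\begin{theorem}\label{thm:below}
Let $K=3$ and $a_2^2<\theta(Q_1)$, and let $t^*$ solve (\ref{eq:root}) with $(Q,P,b)=(Q_1,P_2,a_2^2)$. Then
\begin{equation}\label{eq:upper}
\Cs\le[\C(P_1)-\C(Q_1)]^++F(Q_1,P_2,a_2^2)+\C(P_3+Q_2).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $a_1=1$ and $P_3\ge t^*Q_2/(1-t^*)$, then
\begin{equation*}
\Cs=F(P_1,P_2,a_2^2)+\C(P_3+Q_2)>\RHK .
\end{equation*}
\item If $a_1\le1$, $Q_1\ge1$ and $\frac1{1+Q_1}\le a_2^2<e^{-2/\sqrt{Q_1}}\,\theta(Q_1)$, then $\Cs>\RHK$ for all sufficiently large $P_3$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $S_3=(S_1-D_1)+(H_2-D_2)+H_3$. Bounding the three terms by (\ref{eq:first}), Lemma \ref{lem:ent} and (\ref{eq:basic}) gives (\ref{eq:upper}).

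In both remaining parts $\RHK=L_3$ by Corollary \ref{cor:split}. We use two slots, of lengths $t$ and $1-t$, with Gaussian codebooks and all interference treated as noise. User 2 is silent in the first slot and has power $P_2/(1-t)$ in the second. User 3 has powers $P_3+Q_2$ and $P_3-tQ_2/(1-t)$. These average to $P_3$ and are admissible if $P_3\ge tQ_2/(1-t)$. The total power at receiver 3 is then constant, so
\begin{equation}\label{eq:R3}
R_3=\C(P_3+Q_2)-(1-t)\,\C\big(\tfrac{Q_2}{1-t}\big).
\end{equation}

For part 1, let user 1 send only in the first slot, with power $P_1/t$. The sum rate is $f(t)+\C(P_3+Q_2)$, which meets (\ref{eq:upper}) at $t=t^*$. To see that it exceeds $L_3$, note that $f(t^*)>\lim_{t\to1}f(t)=\C(P_1)=\psi(0)$. Also, at $t=P_1/(P_1+P_2)$,
\begin{equation*}
f(t)=\C(P_1+P_2)-(1-t)\,\C\big(\tfrac{Q_2}{1-t}\big)>\C(P_1+P_2)-\C(Q_2)=\psi(P_2).
\end{equation*}
The strict inequality now follows from (\ref{eq:L3}).

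For part 2, let $t=1-\epsilon$ and $v=\sqrt{Q_1}\le Q_1$. User 1 has power $v/a_1^2$ in the second slot and spends its remaining energy in the first. By (\ref{eq:R3}), the sum rate minus $\C(P_3+Q_2)$ is
\begin{equation*}
(1-\epsilon)\,\C\Big(\frac{P_1-\epsilon v/a_1^2}{1-\epsilon}\Big)+\epsilon\Big[\C\Big(\frac v{a_1^2}\Big)+\C\Big(\frac{P_2}{\epsilon(1+v)}\Big)-\C\Big(\frac{Q_2}\epsilon\Big)\Big]=\C(P_1)+\frac\epsilon2\Gamma+o(\epsilon),
\end{equation*}
where
\begin{align*}
\Gamma&=\log\frac{a_1^2+v}{(a_1^2+Q_1)(1+v)a_2^2}+\frac{Q_1-v}{a_1^2+Q_1}\\
&\ge\log\frac{\theta(Q_1)}{a_2^2}-\log\Big(1+\frac1v\Big)-\frac v{1+Q_1}\ \ge\ \log\frac{\theta(Q_1)}{a_2^2}-\frac2{\sqrt{Q_1}}>0 .
\end{align*}
Fix a sufficiently small $\epsilon$. For every $P_3\ge Q_2/\epsilon$ the sum rate exceeds $\C(P_1)+\C(P_3+Q_2)$, which is at least $L_3$ because $a_2\ge h_2$.
\end{IEEEproof}

When $K=3$ and the first link has gain above one but is not removable, the conditions of Theorem \ref{thm:main} are also necessary.

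\begin{corollary}\label{cor:iff}
Let $K=3$ and $1<a_1^2<1+P_2$. Then $\Cs=L_3$ if and only if $a_2^2\ge\min\{1,h_2^2(1+P_3)\}$.
\end{corollary}

\begin{IEEEproof}
If the inequality holds, link 2 is strong or removable, and Theorem \ref{thm:main} applies. If it fails and $a_2^2>1/(1+Q_1)$, Corollary \ref{cor:split} applies.

Now let $a_2^2\le1/(1+Q_1)$, so that $L_3=\C(Q_1+P_2)+\C(P_3+Q_2)-\C(Q_2)$. Code across two equal slots with powers $(P_1\mp\epsilon/a_1^2,\ P_2\pm\epsilon,\ P_3\mp a_2^2\epsilon)$. Receiver 2 decodes users 1 and 2 jointly, and receiver 3 treats interference as noise. The total power at receiver 2 is constant, and $\C(P_1)+\C(P_2)>\C(Q_1+P_2)$. So $R_1+R_2=\C(Q_1+P_2)$ remains achievable for small $\epsilon>0$. User 3 obtains
\begin{equation*}
\C(P_3+Q_2)-\tfrac12\C(Q_2+a_2^2\epsilon)-\tfrac12\C(Q_2-a_2^2\epsilon).
\end{equation*}
By strict concavity of $\C$, the sum rate exceeds $L_3$.
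\end{IEEEproof}

\subsection{Approximate Sum Capacity in All Regimes}
By Corollary \ref{cor:split}, $L_3$ is not within any constant of the sum capacity. The corrected rate $\RHK$ is. Let $\delta=1/(2e)$ nats, or about $0.265$ bits.

\begin{theorem}\label{thm:gap}
Every $K$-user CGZIC satisfies
\begin{equation*}
\RHK\le\Cs\le\RHK+(K-2)\delta .
\end{equation*}
For each $K$, the constant $(K-2)\delta$ cannot be reduced.
\end{theorem}

We use two facts. First, set $b=1/(1+Q)$ in (\ref{eq:Fbound}). Since $\C(Q/t)\le\C(Q)+\frac12\log\frac1t$ and $t\log\frac1t\le\frac1e$, Lemma \ref{lem:ent} yields
\begin{equation}\label{eq:white}
h(V+X+Z)\le h(X+\sqrt{1+Q}\,Z)+n\delta .
\end{equation}
This replaces the half-bit bound of Zamir and Erez \cite{ZE} used in \cite{LE}. The constant $\delta$ appears in \cite{ZE} for colored Gaussian noise. The second fact is a form of the known single-crossing property \cite{GWSV,BPPS}.

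\begin{lemma}\label{lem:cross}
For $i<K$ there is $p_i\in[0,P_i]$ such that, with $g_i=D_i-\C(a_i^2p_i)$, we have $I_i(s)\le g_i+\C(sp_i)$ for all $s\ge0$.
\end{lemma}

\begin{IEEEproof}
If $X_i$ is constant, take $p_i=0$. Otherwise $m_i>0$. It is known \cite{PP} that $m_i'(s)=-\frac1n\E\,\mathrm{tr}(\Sigma^2)$, where $\Sigma=\mathrm{Cov}(X_i|\sqrt sX_i+Z)$. Hence $m_i'\le-m_i^2$, so $1/m_i(s)-s$ is nondecreasing and at least $1/P_i$. Let $1/p_i$ be its value at $s=a_i^2$. Then $m_i(s)-p_i/(1+sp_i)$ is nonnegative for $s\le a_i^2$ and nonpositive for $s\ge a_i^2$. Thus $I_i(s)-\C(sp_i)$ is largest at $s=a_i^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}]
Given a code, choose $p_1$ as in Theorem \ref{thm:hk}, choose $p_2,\dots,p_{K-1}$ by Lemma \ref{lem:cross}, and let $p_K$ be arbitrary. We show that for $i\ge2$,
\begin{equation}\label{eq:ind}
S_i\le T_i+(i-2)\delta,\qquad S_i-g_i\le U_i+(i-1)\delta .
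\end{equation}
Here and below, statements involving $g_i$ are made only for $i<K$. By (\ref{eq:white}) and Lemma \ref{lem:cross},
\begin{equation}\label{eq:H}
H_i\le\C(Q_{i-1})+I_i\big(\tfrac1{1+Q_{i-1}}\big)+\delta\le g_i+\C(p_i+Q_{i-1})+\delta .
\end{equation}

Consider $i=2$. If $a_1\le1$, then $S_2\le\C(P_1)-\C(Q_1)+H_2$ by (\ref{eq:first}). If $a_1>1$, then $S_2\le\min\{\C(P_1)+I_2(1),H_2\}$. In both cases (\ref{eq:ind}) follows from (\ref{eq:W2}), (\ref{eq:basic}), (\ref{eq:H}) and $I_2(1)\le\min\{\C(P_2),g_2+\C(p_2)\}$.

Let $i\ge3$. Since $J_i+g_{i-1}=H_i-\C(a_{i-1}^2p_{i-1})$, the relations (\ref{eq:shift}), (\ref{eq:basic}) and (\ref{eq:H}) give
\begin{equation}\label{eq:pair1}
J_i+g_{i-1}\le\C_i(P_i+q_i),\qquad J_i-g_i+g_{i-1}\le\C_i(p_i+q_i)+\delta .
\end{equation}
Let $\Xi=a_{i-1}X_{i-1}+Z_i$, so that $nJ_i=h(X_i+\Xi)-h(\Xi)$. For $y\ge0$, Lemma \ref{lem:cross} gives
\begin{equation}\label{eq:grow}
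\tfrac1n\big[h(\Xi+\sqrt yZ)-h(\Xi)\big]=\C(y)+I_{i-1}\big(\tfrac{a_{i-1}^2}{1+y}\big)-D_{i-1}\le\C_i(y).
\end{equation}
We bound $h(X_i+\Xi)$ in two ways. By (\ref{eq:white}) with $V=X_i$, it is at most $h(\Xi+\sqrt{P_i}Z)+n\delta$. It is also at most $h(X_i+\Xi+\sqrt{N_i}Z)$, which by data processing is at most $nI_i(1/N_i)+h(\Xi+\sqrt{N_i}Z)$. Using (\ref{eq:grow}), Lemma \ref{lem:cross} and $\C_i(N_i)=\frac12\log2<2\delta$, we obtain
\begin{equation}\label{eq:pair2}
J_i\le\C_i(P_i)+\delta,\qquad J_i-g_i\le\C_i(p_i)+2\delta .
\end{equation}
Add (\ref{eq:pair2}) to $S_{i-1}\le T_{i-1}+(i-3)\delta$, and add (\ref{eq:pair1}) to $S_{i-1}-g_{i-1}\le U_{i-1}+(i-2)\delta$. By (\ref{eq:rec}) this proves (\ref{eq:ind}). Hence $S_K\le\RHK+(K-2)\delta$.

For sharpness let $K\ge3$. Take $a_1=1$ and $P_1=M$, and for $i\ge2$ take $a_i^2=1/(1+M)$ and $P_i=M(1+M)$. Every $Q_i$ then equals $M$. Choosing the second entry at each step of (\ref{eq:rec}) gives, for every splitting,
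\begin{equation*}
T_K\le\sum_{i=2}^{K-1}\big[\C(p_i+M)-\C\big(\tfrac{p_i}{1+M}\big)\big]+\C(P_K+M)=K\,\C(M).
\end{equation*}
Now fix $\epsilon\in(0,1)$ and use three slots of lengths $1/e$, $1/e$ and $1-2/e$, in which user $i$ has power $\lambda_iP_i$. For odd $i<K$, the factor $\lambda_i$ takes the values $(1-\epsilon)e$, $0$, $\epsilon$ in the three slots. For even $i<K$ it takes the values $0$, $(1-\epsilon)e$, $\epsilon$. Let $\lambda_K=1$ throughout. The power constraints hold. With interference treated as noise, the sum rate in a slot is
\begin{equation*}
\sum_{i=2}^{K-1}\big[\C(\lambda_iP_i+\lambda_{i-1}M)-\C(\lambda_iM)\big]+\C(P_K+\lambda_{K-1}M).
\end{equation*}
As $M\to\infty$, the last term is $2\C(M)+o(1)$. The $i$th bracket is $\C(M)+o(1)$ if $\lambda_i>0$, and $\C(M)+\frac12\log((1-\epsilon)e)+o(1)$ if $\lambda_i=0$. Averaging over the slots gives
\begin{equation*}
\Cs\ge K\,\C(M)+(K-2)\delta\log((1-\epsilon)e)+o(1).
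\end{equation*}
Let $M\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{Illustration and Discussion}
To see the size of the new regime, take $K=3$, $P_1=P_2=P_3=100$ and $a_1^2=1/2$. The scheme achieving $L_3$ decodes the interference at receiver 3 once $a_2^2>1/51\approx0.020$. Mixed regime I of \cite{LE} certifies this scheme for $a_2^2\ge101/51\approx1.98$, and the usual strong interference argument does so for $a_2^2\ge1$. Theorem \ref{thm:main} certifies it for all $a_2^2\ge\theta(50)\approx0.052$. For large $P_3$, Theorem \ref{thm:below} shows that the threshold cannot be moved below $0.039$.

Next take $P_1=P_2=P_3=3$, the powers used for illustration in \cite{LE}. With $a_1^2=2$ and $a_2^2=3/4$ we have $L_3=\frac12\log25$, while the splitting $p_1=0$, $p_2=1/2$ achieves $\frac12\log\frac{300}{11}$. The channel with $a_1=1$ and $a_2^2=1/4$ lies in mixed regime II, where \cite{LE} places the sum capacity between about $2.12$ and $2.62$ bits. Here $t^*\approx0.65$, so part 1 of Theorem \ref{thm:below} applies and gives $\Cs\approx2.21$ bits.

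Our results do not determine the sum capacity for all parameters. For $K=3$ they leave it open in the splitting region (\ref{eq:window}), in mixed regime II with $a_1>1$, and for $a_1\le1$ when link 2 is of none of the four types and part 1 of Theorem \ref{thm:below} does not apply. In these cases Theorems \ref{thm:hk} and \ref{thm:gap} locate it to within $0.266$ bits.

\begin{thebibliography}{99}
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 6, 1981.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 1, 1981.
\bibitem{AV} V. S. Annapureddy and V. V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
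\bibitem{MK} A. S. Motahari and A. K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 2, 2009.
\bibitem{SKC} X. Shang, G. Kramer, and B. Chen, ``A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 2, 2009.
\bibitem{ETW} R. H. Etkin, D. N. C. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 12, 2008.
\bibitem{Sason} I. Sason, ``On achievable rate regions for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.
\bibitem{LE} Y. Liu and E. Erkip, ``On the sum capacity of $K$-user cascade Gaussian Z-interference channel,'' in \emph{Proc. IEEE ISIT}, 2011, pp. 1382--1386; arXiv:1106.2464.
\bibitem{CMB} R. Chaluvadi, B. Madhuri, and S. Bhashyam, ``Channel conditions for the optimality of interference decoding schemes for $K$-user Gaussian interference channels,'' arXiv:1901.05153, 2019.
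\bibitem{ZY} L. Zhou and W. Yu, ``On the capacity of the $K$-user cyclic Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013; arXiv:1010.1044.
\bibitem{TJ} S. Tan and S. A. Jafar, ``An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel,'' arXiv:2612.33640, 2026.
\bibitem{Ginibre} J. Ginibre, ``General formulation of Griffiths' inequalities,'' \emph{Commun. Math. Phys.}, vol. 16, 1970.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{Costa} M. H. M. Costa, ``Noisebergs in Z Gaussian interference channels,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2011.
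\bibitem{ZE} R. Zamir and U. Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.
\bibitem{BPPS} R. Bustin, M. Payar\'o, D. P. Palomar, and S. Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\end{thebibliography}

\end{document}
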